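\documentclass[aps,pre,amsmath,amsfonts,floatfix]{revtex4}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{pf}[1][Proof]{\par\noindent{\it #1.} }{\hfill$\square$\par\medskip}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\rt}{\widetilde\rho}
\newcommand{\ZZ}{{\cal Z}}
\newcommand{\FF}{{\cal F}}
\newcommand{\EE}{{\cal E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the freezing transition of binary codes with minimum distance three}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study hard spheres of diameter three on the hypercube of dimension $n-1$, that is,
single-error-correcting binary codes, and prove that for $n\to\infty$ they freeze through a first order
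transition. At activity $z=\gamma(\ln n)^2/n$, with $\gamma>0$ fixed, the density in Varshamov-Gilbert units
is $\ln(\frac{\gamma}{2}n\ln n)+o(1)$ if $\gamma<1$, and $(\frac\gamma2+o(1))(\ln n)^2$ if $\gamma>1$.
For $\gamma<1$ the liquid equation of state, which Parisi and Zamponi derived heuristically for diameters
proportional to $n$, is exact up to a negative power of $n$. For $\gamma>1$ the unit balls around the points
where a sphere can still be inserted cover almost all of the cube exactly once. We also compute the entropy
across the coexistence region. The liquid ends at one quarter of the density at which its entropy would
vanish. All the results concern minimum distance three.
\end{abstract}

\maketitle

A binary code of minimum distance $d$ is a configuration of hard spheres of diameter $d$ on the hypercube.
Let $\rho$ be the fraction of occupied sites and $V$ the number of sites excluded by one sphere. The natural
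measure of density is $\rt=\rho V$, which equals one at the Varshamov-Gilbert bound.

Parisi and Zamponi \cite{PZ} studied this system for $d$ proportional to the length. They argued that the
entropy per particle of the liquid is
\beq\label{Sliq}
S_{liq}=1-\ln\rho-\frac{\rt}{2}\ ,
\eeq
even far beyond the range where the virial series is known to converge. This expression is negative for
$\rt>\rt_0\sim2\ln V$, so the liquid must end before $\rt_0$. They left open where and how it ends. They
considered a glass transition, a first order transition to a sublattice for even $d$, and crystals that might
exist for special parameters and that a low density expansion cannot detect.

In this paper we will answer both questions in one case, $d=3$. This is the smallest odd diameter for which
spheres on different sites interact. We take the length to be $n-1$, so that a unit ball has $n$ points and
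$\rt_0\sim4\ln n$. We will prove that, as $n\to\infty$, a first order transition takes place at activity
$z\sim(\ln n)^2/n$. The density jumps from a freezing value to a melting value,
\beq\label{jump}
\rt_f=\ln\Big(\frac{n\ln n}{2}\Big)+o(1)\ ,\qquad \rt_m\sim\frac{(\ln n)^2}{2}\ .
\eeq
Eq.~(\ref{Sliq}) is correct, with an error $o(1)$, for $1\le\rt\le\rt_f$. Between $\rt_f$ and $\rt_m$ the
entropy follows the common tangent construction, and it is attained by codes made of liquid and crystalline
blocks. In this example, therefore, the liquid formula needs no correction up to the transition, while the
bound $\rt_0$ on the transition density can be improved by a factor of four and no more.

Two lower bounds on the pressure, one for the liquid and one for the crystal, follow from known methods. The
difficulty is to show that the pressure is their {\it maximum}. The usual container argument bounds it by
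their {\it sum}, which would allow a smooth crossover. We will close this gap by showing that every subset of
the cube in which the exclusion graph has polynomially reduced degrees has very few large negative
eigenvalues, and that on such subsets mean field theory gives an upper bound. We make no claim about diameters
proportional to $n$, or about the glass transition conjectured for them.

Section~\ref{sec:def} fixes the notation and section~\ref{sec:known} recalls earlier work.
Section~\ref{sec:main} contains the theorems and their proofs, and section~\ref{sec:concl} some remarks and
open questions. The lower bound for the liquid is proved in the Appendix.

\section{Hard spheres of diameter three}
\label{sec:def}

\subsection{Definitions}

Appending a parity bit identifies $\{0,1\}^{n-1}$ with the set $X$ of words of length $n$ and even weight.
Call two words of $X$ {\it adjacent} if they differ in exactly two coordinates. A {\it code} will always mean
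a subset of $X$ without adjacent pairs, or equivalently a code of length $n-1$ and minimum distance at least
three. Let $B(v)$ consist of $v$ and its neighbors. We write
\beq
M=|X|=2^{n-1}\ ,\qquad V=|B(v)|=1+\binom n2\ ,\qquad L=\ln n\ ,\qquad z_c=\frac{L^2}{n}\ .
\eeq
For $U\subset X$ let $\ZZ_U(z)=\sum_C z^{|C|}$, the sum running over the codes contained in $U$. The Gibbs
measure on $U$ gives $C$ the probability $z^{|C|}/\ZZ_U(z)$. Unless a set $U$ is specified we take $U=X$. The
pressure and the density, in units of $1/V$, are
\beq
p(z)=\frac VM\ln\ZZ_X(z)\ ,\qquad \rt(z)=\frac VM\,\E|C|=z\,p'(z)\ .
\eeq
A site $v$ is a {\it hole} of $C$ if $B(v)\cap C=\emptyset$, that is, if one more sphere can be placed at $v$.
Removing $v$ from $C$ shows that
\beq\label{hole}
\Pr(v\in C)=z\Pr(v\text{ is a hole})\ .
\eeq
We denote by $\Omega_N$ the number of codes with $N$ words. When $N$ is fixed we put $\rho=N/M$ and
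$\rt=\rho V$, and the entropy per particle is $S=N^{-1}\ln\Omega_N$. Finally $x_+=\max(x,0)$, and $n$ is always
assumed to be large enough.

\subsection{Liquid equation of state}

The Legendre transform of Eq.~(\ref{Sliq}) gives $zV=\rt\,e^{\rt}$ and $p=\rt+\rt^{\,2}/2$. In terms of the
Lambert function, defined by $W(y)e^{W(y)}=y$, the prediction for the liquid is thus $\rt=W(zV)$ and
$p=\Pi(zV)$, where
\beq\label{Pi}
\Pi(y)=W(y)+\frac{W(y)^2}{2}\ ,\qquad \Pi'(y)=\frac{W(y)}{y}=e^{-W(y)}\ .
\eeq
The function $\Pi$ is increasing and concave, and $W(y)=\ln y-\ln\ln y+o(1)$ for large $y$. We define
$\rt_f=W(z_cV)$ and $\rt_m=L^2/2$, in agreement with Eq.~(\ref{jump}).

\subsection{Cliques}

For each of the $M$ words $a$ of odd weight, the set $K_a=\{a+e_1,\dots,a+e_n\}\subset X$ is a clique; here
the $e_i$ are the unit vectors. Once the parity bit is deleted, the $K_a$ are the unit balls of
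$\{0,1\}^{n-1}$. Each site lies in $n$ of them. Each edge $\{v,v+e_i+e_j\}$ lies in exactly two, with centers
$v+e_i$ and $v+e_j$.

If $U$ has $m\ge1$ sites and average degree $\bar D$, then $\sum_a|K_a\cap U|=nm$ and
$\sum_a|K_a\cap U|^2=nm+2m\bar D$. The Cauchy-Schwarz inequality gives
\beq\label{degree}
\bar D\ge\kappa m-\frac n2\ ,\qquad \kappa\equiv\frac{n^2}{2M}=\frac VM\big(1+O(1/n)\big)\ .
\eeq
We write $\sA_U$ for the adjacency matrix of the graph induced on $U$.

\section{Known bounds on the partition function}
\label{sec:known}

Procacci and Scoppola \cite{PS} proved that the virial series converges when $\rt$ is below a small constant.
Eq.~(\ref{Sliq}) is the lattice version of a result of Frisch and Percus \cite{FP}. It was recovered with the
cavity method by Ramezanpour and Zecchina \cite{RZ}, who also found a sublattice solution for even $d$. The
derivations in \cite{FP,PZ,RZ} are not rigorous at high density.

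Davies, Jenssen, Perkins and Roberts \cite{DJPR} proved a lower bound of the form $W+W^2/2$ for the pressure
on triangle-free graphs, and a related argument applies to spheres in the continuum \cite{JJP}. Our graph has
large cliques, but their method can be adapted to it. We do this in the Appendix and obtain
\beq\label{lowliq}
p(z)\ge\Pi(zV)-O\big(L^2/\sqrt n\big)\qquad\text{uniformly for }0<z\le L^3/n\ .
\eeq

Kabatyanskii and Panchenko \cite{KP} proved that the Hamming bound for single errors is asymptotically
attained at all lengths: the largest code in $X$ has $(1-o(1))M/n$ words as $n\to\infty$. Counting its subsets
gives, for $z\to0$ and for $1\ll N\ll M/n$ respectively,
\beq\label{lowcr}
p(z)\ge(1-o(1))\frac{nz}{2}\ ,\qquad S\ge1-\ln(n\rho)-o(1)\ .
\eeq
The two lower bounds on $p$ cross at $z\sim z_c$.

Upper bounds on the number of codes were obtained by Balogh, Treglown and Wagner \cite{BTW} and by Dong, Mani
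and Zhao \cite{DMZ}, using the container algorithm of Kleitman and Winston \cite{KW}. In particular the total
number of codes in $X$ is $2^{(1+o(1))M/n}$. The algorithm selects words until the sites still available have
degree of order $n$. The choice of these words contributes a term of order $L^2$ to the bound on $p$. This is
negligible at $z=1$, but near $z_c$ it is as large as $p$ itself.

Spectral methods stop short of $z_c$. The rapid mixing criterion of \cite{CCCYZ} requires, roughly, that $z$
times the modulus of the least eigenvalue of the graph be smaller than one. Here that eigenvalue is about
$-n/2$, so the criterion covers $z\lesssim2/n$.

For $d=2$ the exclusion graph is bipartite, and sublattice ordering has been established on the cube and on
high dimensional lattices; see \cite{HP,Ke} for the most recent results. For $d=3$ there is no short list of
candidate ordered states, since nearly perfect codes are very numerous and have not been classified. We know
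of no earlier proof of a jump in the density of this system.

\section{The liquid and the crystal}
\label{sec:main}

Our main result locates the transition and gives the equation of state on both sides.

\begin{theorem}\label{th:main}
(i) For every $0<\gamma<1$ there is $c>0$ such that, uniformly for $0<z\le\gamma z_c$,
\beq
p(z)=\Pi(zV)+O(n^{-c})\ ,\qquad \rt(z)=W(zV)+O(n^{-c})\ .
\eeq
In particular $\rt(\gamma z_c)=\ln(\frac\gamma2 n\ln n)+o(1)$.

(ii) For every $\gamma>1$ one has $p(z)=(1+o(1))nz/2$ uniformly for $z_c\le z\le\gamma z_c$, and
\beq
\rt(\gamma z_c)=(\gamma+o(1))\frac{(\ln n)^2}{2}\ .
\eeq
In both cases the estimate for $\rt$ also holds for the random variable $|C|V/M$, with probability tending to
one.
\end{theorem}

The dense phase is still very far from close packing, where $\rt\sim n/2$. Its order is best seen in the
holes. Let $\nu(a)$ be the number of holes in the unit ball $K_a$.

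\begin{theorem}\label{th:order}
Let $z=\gamma z_c$ with $\gamma>0$ fixed. If $\gamma<1$ then $\E\sum_a\nu(a)=O(M/L)$. If $\gamma>1$ then
$\E\sum_a|\nu(a)-1|=o(M)$.
\end{theorem}

Thus almost every unit ball contains no hole below the transition, and exactly one hole above it. In the
second case the holes satisfy almost everywhere the condition that defines a perfect code. This is the sense
in which we speak of a crystal.

\begin{theorem}\label{th:entropy}
For every fixed $\gamma>1$, uniformly for $1\le\rt\le\gamma\rt_m$,
\beq\label{Sfull}
S=o(1)+\begin{cases}
1-\ln\rho-\rt/2 & \text{for }\rt\le\rt_f\ ,\\
-\ln z_c+\big(\rt_f+\rt_f^{\,2}/2\big)/\rt & \text{for }\rt_f\le\rt\le\rt_m\ ,\\
1-\ln(n\rho) & \text{for }\rt\ge\rt_m\ .
\end{cases}
\eeq
\end{theorem}

For example, at the density $\rt_0$ where $S_{liq}$ vanishes, the true entropy is $(9/8+o(1))\ln n$.

All three theorems rest on one upper bound for the pressure, and we first describe its proof. Consider the
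second virial density functional
\beq\label{MF}
\FF_U(z)=\max_{x\in[0,z]^U}\Big[\sum_{v\in U}\phi(x_v)-\frac12\,x\cdot\sA_Ux\Big]\ ,\qquad
\phi(x)=x\Big(1+\ln\frac zx\Big)\ ,\quad\phi(0)=0\ .
\eeq
We show that $\ln\ZZ_U$ is at most about $\FF_U$, provided that all but very few negative eigenvalues of
$\sA_U$ are much smaller than $1/z$ in modulus. This condition fails for $U=X$. It holds, however, for
{\it every} $U$ whose degrees are smaller than $n^2$ by a fixed power of $n$. Next we bound $\FF_U$ one clique
at a time, and find that a clique is either liquid or crystalline. Finally we use the Kleitman-Winston
recursion to reduce $X$ to sets of small degree. Since only a small power of $n$ has to be gained, the
recursion can be stopped before its cost matters for the crystal. For the liquid we arrange it so that it loses
only a negative power of $n$.

\subsection{A mean field upper bound}

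Inequalities between symmetric matrices are meant in the sense of quadratic forms.

\begin{lemma}\label{lem:MF}
Let $0<z\le1$ and $0<s_0<1$. Suppose that $\sA_U\ge-\Lambda-V\sP$, where $\Lambda\ge0$ and $\sP$ is an
orthogonal projector of rank $r$. Then
\beq
\Big(1-\frac{z\Lambda}{2}\Big)\ln\ZZ_U(z)\le\FF_U(z)+2s_0V|U|+\frac{V^2r}{s_0}\ .
\eeq
\end{lemma}

The proof reveals the spheres at random times. This process is a known localization scheme \cite{CE}, and
Eq.~(\ref{repr}) below is of the type of the Poisson representation formulas of \cite{BDM}. The use of a small
revealed sample to suppress fluctuations appears in \cite{Mo}, and the use of localization to justify mean
field theory in \cite{El}.

\medskip
\begin{pf}
Draw $C$ from the Gibbs measure on $U$ and give its words independent uniform times in $[0,1]$. Let $T_s$ be
the set of words with time at most $s$. Given the history up to time $s$, with $T_s=T$, the rest of $C$ follows
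the Gibbs measure of activity $z(1-s)$ on $U\setminus B(T)$, where $B(T)=\bigcup_{v\in T}B(v)$. Call $Z_T(s)$
its partition function. It is a polynomial in $s$, at least one on $[0,1]$.

Put $\xi_v=z$ if $v$ is a hole of $C$, and $\xi_v=0$ otherwise. The conditional expectation of $\xi_v$ given
the history is the martingale
\beq
x_v(s)=z\,\frac{Z_{T\cup v}(s)}{Z_T(s)}\quad\text{if }v\notin B(T)\ ,\qquad x_v(s)=0\quad\text{otherwise}\ .
\eeq
By Eq.~(\ref{hole}) at activity $z(1-s)$, this is also the rate at which $v$ joins $T$. So $T_s$ is a finite
Markov chain with bounded rates, and for smooth functions $f_T(s)$,
\beq\label{dynkin}
\frac{d}{ds}\E f=\E\Big[\partial_sf_T+\sum_ux_u\,(f_{T\cup u}-f_T)\Big]\ .
\eeq
Take $f=\ln Z_T$. Since $\partial_s\ln Z_T=-\sum_vx_v$ and $Z_T(1)=1$, we get
\beq\label{repr}
\ln\ZZ_U=\int_0^1\EE(s)\,ds\ ,\qquad \EE(s)=\E\sum_v\phi(x_v(s))\ .
\eeq
We have $\phi(x)\ge x$ on $[0,z]$, and $\E\sum_vx_v=\E|C|$ by Eq.~(\ref{hole}). Hence $\E|C|\le\ln\ZZ_U$.

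Let $x_v^u$ be the value of $x_v$ after $u$ is added. The martingale property reads
$\partial_sx_v=-\sum_ux_u(x_v^u-x_v)$. Therefore
\[
\frac{d}{ds}\E\,\phi(x_v)=\E\sum_ux_u\big[\phi(x_v^u)-\phi(x_v)-\phi'(x_v)(x_v^u-x_v)\big]\ ,
\]
where states with $x_v=0$ contribute nothing. Each bracket is nonpositive because $\phi$ is concave. If $u$ is
adjacent to $v$, then $x_v^u=0$ and the bracket equals $-x_v$. Thus
\beq\label{decay}
\EE'(s)\le-Q(s)\ ,\qquad Q(s)=\E\,\big[x(s)\cdot\sA_Ux(s)\big]\ .
\eeq

It remains to show that $Q$ cannot decrease much after time $s_0$. For $s\ge s_0$ let $g=x(s)-x(s_0)$. By the
martingale property, $Q(s)=Q(s_0)+\E[g\cdot\sA_Ug]$ and
\[
\E\|g\|^2\le\E\|\xi\|^2=z\,\E|C|\le z\ln\ZZ_U\ .
\]
Since conditional expectation is the best predictor in mean square, we also have
\[
\E\|\sP g\|^2\le\E\|\sP(\xi-x(s_0))\|^2\le\E\|\sP(\xi-\one_{T_{s_0}}/s_0)\|^2\ .
\]
Let $w$ be a unit vector. Given $C$, the variable $w\cdot(\one_C-\one_{T_{s_0}}/s_0)$ has mean zero and
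variance at most $1/s_0$. Next let $\eta=\xi-\one_C$, whose entries lie in $[-1,1]$. For distinct nonadjacent
$u,v$,
\[
\Pr(u,v\in C)=z\Pr(u\in C,\ v\text{ is a hole})=z^2\Pr(u,v\text{ are holes})\ ,
\]
so $\E\,\eta_u\eta_v=0$. The matrix $\E\,\eta_u\eta_v$ has then at most $V$ nonzero entries in each row, and
$\E(w\cdot\eta)^2\le V$. Summing over an orthonormal basis of the range of $\sP$ gives
$\E\|\sP g\|^2\le r(V+1/s_0)\le2Vr/s_0$. We conclude that
\[
Q(s)\ge Q(s_0)-\theta\ ,\qquad\theta=z\Lambda\ln\ZZ_U+2V^2r/s_0\ .
\]
Insert this in Eq.s~(\ref{decay}) and (\ref{repr}), and use $0\le\EE\le|U|$ and $0\le Q\le V|U|$:
\[
\ln\ZZ_U\le s_0|U|+(1-s_0)\EE(s_0)-\frac{(1-s_0)^2}{2}\big[Q(s_0)-\theta\big]
\le\EE(s_0)-\frac{Q(s_0)}{2}+2s_0V|U|+\frac\theta2\ .
\]
As $x(s_0)\in[0,z]^U$, we have $\EE(s_0)-Q(s_0)/2\le\FF_U$.
\end{pf}

\subsection{The spectrum of sets of small degree}

From now on $\eps\in(0,1/20]$ is fixed and $b=n^{1-\eps}$. We call $U$ {\it sparse} if every degree in the
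graph induced on $U$ is at most $b^2/2$. No randomness is assumed.

\begin{lemma}\label{lem:spec}
If $U$ is sparse, then $\sA_U\ge-2n^{1-\eps/2}-V\sP$ for an orthogonal projector $\sP$ of rank at most
$Mn^{-12}$.
\end{lemma}

We bound the rank by counting closed walks. This device is standard, and it is used for the hard-core model on
the torus in \cite{Ke}. Here the large cliques that survive in $U$ must be removed first, with the right weight.

\medskip
\begin{pf}
Call $a$ {\it heavy} if $|K_a\cap U|\ge b+1$, and {\it light} otherwise. For $v\in U$, the sum of
$|K_a\cap U|-1$ over the cliques containing $v$ is twice the degree of $v$, hence at most $b^2$. So $v$ lies in
at most $b$ heavy cliques. Write
\beq
\sA_U=\sum_{a\ \rm heavy}\sA_{K_a\cap U}+\sR\ ,
\eeq
where each term of the sum is extended by zeros. The adjacency matrix of a clique is at least $-1$, so the sum
is at least $-b$. The matrix $\sR$ is supported on the edges. Its entry on an edge is $1$ if both cliques of
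the edge are light, $-1$ if both are heavy, and $0$ otherwise.

Fix $v\in U$ and a coordinate $j$. We claim that at most $b$ coordinates $i$ give a nonzero entry of $\sR$
between $v$ and $v+e_i+e_j$. If $v+e_j$ is light, this holds because $v+e_i+e_j\in K_{v+e_j}\cap U$. If $v+e_j$
is heavy, it holds because $v+e_i$ must be heavy too.

Now consider a closed walk with $k$ steps in the support of $\sR$. Each step flips two coordinates. Call a
coordinate {\it new} when it is flipped for the first time. Every coordinate that is used is flipped at least
twice, so at most $k$ of the $2k$ flips are new. Given the past, a step with $0$, $1$ or $2$ new coordinates can
be chosen in at most $(2k)^2$, $2kb$ or $b^2$ ways respectively; the middle bound is the claim above. Summing
over the starting point and over the $3^k$ sequences of types,
\[
{\rm Tr}\,\sR^k\le M\,3^k(2k)^{2k}\,b^k\ .
\]
Fix an even $k\ge26/\eps$. For large $n$, at most $Mn^{-12}$ eigenvalues of $\sR$ lie below
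$-bn^{\eps/2}=-n^{1-\eps/2}$. Let $\sP$ project on their eigenvectors, and note that $\|\sR\|\le V$.
\end{pf}

Taking $s_0=n^{-5}$ in Lemma~\ref{lem:MF}, we obtain for every sparse $U$ and $z\le L^3/n$
\beq\label{sparseMF}
\big(1-L^3n^{-\eps/2}\big)\ln\ZZ_U(z)\le\FF_U(z)+3Mn^{-3}\ .
\eeq

\subsection{The variational problem}

Put $\ell=nz/2$, which is the pressure of the crystal, and $y_0=n^{-1/4}$.

\begin{lemma}\label{lem:var}
Let $w\ge0$. Suppose that either $\ell\le y_0$ or $w\ge2+2\ln(\ell/y_0)$. Then for every $U\subset X$,
\beq
\FF_U(z)\le ze^{-w}|U|+\frac1\kappa\max\Big\{\frac{(w+y_0)^2}{2}\,,\ \ell\Big\}\ .
\eeq
\end{lemma}

\begin{pf}
The tangent to $\phi$ at $ze^{-w}$ gives $\phi(x)\le ze^{-w}+wx$. Hence
$\phi(x)\le ze^{-w}+\min\{wx,\phi(x)\}$. Set $y_v=nx_v/2\in[0,\ell]$ on $U$ and $y_v=0$ elsewhere, and define
\[
f(y)=\min\{wy,\ y(1+\ln(\ell/y))\}\le\ell\ .
\]
Each site lies in $n$ cliques and each edge in two. The bracket in Eq.~(\ref{MF}) is therefore at most
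\[
ze^{-w}|U|+\frac{2}{n^2}\sum_aJ_a\ ,\qquad
J_a=\sum_{v\in K_a}f(y_v)-\sum_{\{u,v\}\subset K_a}y_uy_v\ ,
\]
where the last sum is over unordered pairs of distinct sites. Since $2M/n^2=1/\kappa$, it suffices to bound
each $J_a$. There are two cases.

{\it Crystalline clique:} $y_u\ge w$ for some $u\in K_a$. Keeping only the pairs that contain $u$,
\[
J_a\le f(y_u)+\sum_{v\in K_a\setminus u}(w-y_u)y_v\le\ell\ .
\]

{\it Liquid clique:} $y_v<w$ for all $v\in K_a$. Then each $y=y_v$ satisfies $f(y)+y^2/2\le(w+y_0)y$. This is
clear if $y\le y_0$. If $y>y_0$, then $\ell>y_0$, the hypothesis gives $f(y)\le wy/2$, and also $y^2/2\le wy/2$.
With $t=\sum_{v\in K_a}y_v$ we get
\[
J_a=\sum_{v\in K_a}\Big[f(y_v)+\frac{y_v^2}{2}\Big]-\frac{t^2}{2}\le(w+y_0)t-\frac{t^2}{2}\le\frac{(w+y_0)^2}{2}\ .
\]
\end{pf}

\subsection{The pressure}

\begin{proposition}\label{prop:up}
Fix $\eps\in(0,1/20]$. For large $n$ and all $0<z\le L^3/n$,
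\beq\label{upper}
p(z)\le\Pi(zV)+\frac12\big(nz-w_*^2\big)_++n^{-\eps/4}\ ,\qquad w_*=W\big(zn^{2-3\eps}/8\big)\ .
\eeq
\end{proposition}

\begin{pf}
Let $\kappa'=(1-n^{-\eps})\kappa$ and $m_1=Mn^{-3\eps}/2$. For $0\le m\le M$ define
\[
w(m)=W\big(z\kappa'(m+m_1)\big)\ ,\qquad\Phi(m)=\frac{1}{\kappa'}\,\Pi\big(z\kappa'(m+m_1)\big)\ .
\]
Then $w_*\le w(m)\le2L$. By Eq.~(\ref{Pi}), $\Phi$ is concave and
\beq\label{Phiprime}
\Phi'(m)=ze^{-w(m)}=\frac{w(m)}{\kappa'(m+m_1)}\ .
\eeq
We prove by induction on $m=|U|$ that
\beq\label{induct}
\ln\ZZ_U\le\Phi(m)+\Gamma\ ,\qquad
\Gamma=\frac{1}{\kappa'}\Big[\Big(\ell-\frac{w_*^2}{2}\Big)_++n^{-\eps/3}\Big]\ .
\eeq

Suppose first that $U$ is sparse; this includes the empty set. Lemma~\ref{lem:var} applies with $w=w(m)$.
Indeed, if $\ell>y_0$, then
\[
w\ge W(\ell n^{1-3\eps}/4)\ge\ln\ell+0.85L-O(\ln L)\ge2+2\ln\ell+L/2\ ,
\]
because $\ln\ell\le3\ln L$. Eq.~(\ref{Phiprime}) gives $ze^{-w}m\le w/\kappa'$, and so
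\[
\FF_U\le\Phi(m)+\frac{1}{\kappa'}\Big[\Big(\ell-\frac{w_*^2}{2}\Big)_++O(Ln^{-1/4})\Big]\ .
\]
The right hand side is $O(L^3/\kappa)$. By Eq.~(\ref{sparseMF}), $\ln\ZZ_U$ exceeds it by at most
$O(L^6n^{-\eps/2}/\kappa)$. This proves Eq.~(\ref{induct}) for sparse sets.

Otherwise let $v$ have the maximum degree $D$ in $U$. Then $D>b^2/2=\kappa Mn^{-2\eps}$, and
$D\ge\kappa m-n/2$ by Eq.~(\ref{degree}). Averaging these bounds with weights $n^{-\eps}$ and $1-n^{-\eps}$,
\[
D\ge\kappa'm+\kappa Mn^{-3\eps}-n/2\ge\kappa'(m+m_1)\ .
\]
By concavity and Eq.~(\ref{Phiprime}), $\Phi(m-1)-\Phi(m-1-D)\ge D\,\Phi'(m)\ge w(m)$. The induction hypothesis
now gives
\[
\ZZ_U=\ZZ_{U\setminus v}+z\,\ZZ_{U\setminus B(v)}
\le e^{\Gamma+\Phi(m-1)}\big[1+ze^{-w(m)}\big]
\le e^{\Gamma+\Phi(m-1)+\Phi'(m)}\le e^{\Gamma+\Phi(m)}\ .
\]
This completes the induction. To obtain Eq.~(\ref{upper}), take $U=X$ and note that $V/(M\kappa')$ and
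$\kappa'(M+m_1)/V$ are both $1+O(n^{-\eps})$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{th:main}]
{\it (i)} Choose $\eps$ with $(1-5\eps)^2\ge\gamma$. If $nz\le n^{-\eps}$, the middle term of
Eq.~(\ref{upper}) is at most $n^{-\eps}$. If $n^{-\eps}<nz\le\gamma L^2$, then
$w_*\ge W(n^{1-4\eps}/8)\ge(1-5\eps)L$ and that term vanishes. With Eq.~(\ref{lowliq}) we get
\[
|p(z)-\Pi(zV)|\le h^2\ ,\qquad h=2n^{-\eps/8}\ .
\]
Use this estimate with a slightly larger $\gamma$, so that it also holds at $ze^{\pm h}$. As a function of
$\ln z$, $\Pi(zV)$ has first derivative $W(zV)$ and second derivative in $[0,1]$. Hence
\[
\frac VM\ln\E\,e^{\pm h|C|}=p(ze^{\pm h})-p(z)\le\pm hW(zV)+3h^2\ .
\]
Jensen's inequality gives $|\rt-W(zV)|\le3h$. By Markov's inequality, $|C|V/M$ is within $4h$ of $W(zV)$ except
with probability at most $2e^{-h^2M/V}$.

{\it (ii)} For $z_c\le z\le\gamma z_c$ we have $\Pi(zV)=(1+o(1))L^2/2$ and $w_*^2\ge(1-6\eps)L^2$. So
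Eq.~(\ref{upper}) gives $p\le nz/2+(3\eps+o(1))L^2$. Since $\eps$ is arbitrary, this matches
Eq.~(\ref{lowcr}). At $z=\gamma z_c$ and for fixed $0<h<\ln\gamma$ it follows that
\[
p(ze^{\pm h})-p(z)=\gamma\big(e^{\pm h}-1+o(1)\big)L^2/2\ .
\]
Apply the inequalities of Jensen and Markov as before, and let $h\to0$.
\end{pf}

\subsection{Order in the dense phase}

\begin{pf}[Proof of Theorem~\ref{th:order}]
By Eq.~(\ref{hole}), $\E\sum_a\nu(a)=n\,\E|C|/z=Mn\rt/(zV)$. By Theorem~\ref{th:main} this is $O(M/L)$ for
$\gamma<1$ and $(1+o(1))M$ for $\gamma>1$. Since $|\nu-1|=2(\nu-1)_+-(\nu-1)$, it remains to show that
$\E\sum_a(\nu(a)-1)_+=o(M)$ for $\gamma>1$.

In this case the pressure and the density agree to leading order, so
\[
\delta\equiv\ln\ZZ_X-\E|C|=o(zM/n)\ .
\]
Run the process of Lemma~\ref{lem:MF} on $U=X$. Eq.s~(\ref{repr}) and (\ref{decay}) did not use the spectral
hypothesis. They show that
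\[
G(s)\equiv\EE(s)-\E|C|=\E\sum_vx_v\ln(z/x_v)\ge0
\]
has integral $\delta$ and satisfies $G'\le-Q\le0$. Hence $G(1/2)\le2\delta$, and there is $s\in[1/2,1]$ with
$G(s)\le2\delta$ and $Q(s)\le4\delta$.

Let $\pi_v=x_v(s)/z$, the conditional probability that $v$ is a hole. Then
\[
\E\sum_v|\xi_v/z-\pi_v|=2\,\E\sum_v\pi_v(1-\pi_v)\le2G(s)/z\le4\delta/z\ .
\]
Any numbers $\pi_v\in[0,1]$ satisfy $\sum_v\pi_v-1\le\sum_{\{u,v\}}\pi_u\pi_v$. Indeed both sides are affine in
each variable, and the inequality holds for values in $\{0,1\}$. Applying it in every clique,
\[
\E\sum_a(\nu(a)-1)_+\le\frac{4n\delta}{z}+\frac{Q(s)}{z^2}\le\frac{4n\delta}{z}\Big(1+\frac1{nz}\Big)=o(M)\ .
\]
\end{pf}

\subsection{Entropy and coexistence}

\begin{pf}[Proof of Theorem~\ref{th:entropy}]
{\it Upper bounds.} For every $z$ we have $S\le p(z)/\rt-\ln z$. Fix $0<\beta<1$. In the first range take
$z=\beta\rho\,e^{\rt}\le\beta z_c$, and in the second take $z=\beta z_c$. Theorem~\ref{th:main}{\it (i)} and the
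monotonicity of $\Pi$ give the bound in Eq.~(\ref{Sfull}) up to $\ln(1/\beta)+o(1)$. Then let $\beta\to1$. In the
third range take $z=2\rt/n$ and use Theorem~\ref{th:main}{\it (ii)}.

{\it Lower bounds.} We begin with a remark. Let $N\ge M/V$ and $N\le N'\le(1+2L^{-2})N$. A code with $N$ words
lies in at most $\binom{M}{N'-N}\le(eVL^2)^{2N/L^2}$ subsets of $X$ of size $N'$. So if ${\cal N}$ subsets of
size $N'$ each contain a code with $N$ words, then
\beq\label{trim}
\ln\Omega_N\ge\ln{\cal N}-o(N)\ .
\eeq

For $1\le\rt\le\rt_f-1$, choose $z$ with $W(zV)=\rt+L^{-2}$. Then $z\le e^{-1/2}z_c$. By
Theorem~\ref{th:main}{\it (i)}, $|C|$ lies between $N$ and $(1+2L^{-2})N$ with probability at least $1/2$. Thus
some $N'$ in this interval has $\Omega_{N'}z^{N'}\ge\ZZ_X/(2M)$. Since $z<1$, Eq.~(\ref{trim}) gives
$S\ge p(z)/\rt-\ln z-o(1)\ge S_{liq}-o(1)$.

For the other densities define the affine function $\Sigma(t)=\Pi(z_cV)-t\ln z_c$. The second line of
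Eq.~(\ref{Sfull}) is $\Sigma(\rt)/\rt$. The function $\Sigma$ is the tangent at $\rt_f$ to
$t[1-\ln(t/V)-t/2]$, whose second derivative is $-1-1/t$. Also $\Pi(z_cV)\sim\rt_m$ and $n\rt_m/V\sim z_c$.
Therefore
\beq\label{tangent}
\begin{split}
t\,[1-\ln(t/V)-t/2]&=\Sigma(t)+o(t)\qquad\text{for }\rt_f-3\le t\le\rt_f\ ,\\
t\,[1-\ln(nt/V)]&=\Sigma(t)+o(t)\qquad\text{for }\rt_m-1\le t\le\rt_m\ .
\end{split}
\eeq
In particular Eq.~(\ref{lowcr}) settles the range $\rt\ge\rt_m-1$. It only remains to prove
$S\ge\Sigma(\rt)/\rt-o(1)$ for $\rt_f-1\le\rt\le\rt_m-1$.

Choose $k$ with $L^4\le2^k<2L^4$. Fixing the first $k$ coordinates splits $X$ into $2^k$ blocks of
$M'=M/2^k$ sites. Each block is a copy of our system with $n-k$ in place of $n$. Give a {\it liquid block}
$\lfloor(\rt_f-2)M'/V\rfloor$ words and a {\it crystalline block} $\lfloor\rt_mM'/V\rfloor$ words. The lower
bounds already proved apply to the blocks, since replacing $n$ by $n-k$ changes $\rt_f$ and the entropy
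formulas by $o(1)$. By Eq.~(\ref{tangent}), a block of either kind with $tM'/V$ words admits at least
$\exp\{(M'/V)[\Sigma(t)-o(t)]\}$ codes.

Converting one block from liquid to crystalline raises the total number $N'$ of words by at most $N/L^2$. We
can therefore choose the number of crystalline blocks so that
\[
(1+L^{-2})N\le N'\le(1+2L^{-2})N\ .
\]
Since $\Sigma$ is affine and increasing, there are at least $\exp\{(M/V)\Sigma(\rt)-o(N)\}$ ways to choose a
code of the prescribed size in each block.

Make this choice uniformly at random. The blocks are independent, and by translation invariance within a block
each site is occupied with probability $O(L^2/n^2)$. A site has at most $kn$ neighbors in other blocks. So the
expected number of words adjacent to another chosen word is $O(N'kL^2/n)$. For at least half of the choices this
number is at most $N/L^2$, and deleting those words leaves a code with at least $N$ words.
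Eq.~(\ref{trim}) completes the proof.
\end{pf}

\section{Conclusions}
\label{sec:concl}

For minimum distance three we determined where the liquid ends and what replaces it. The second virial
equation of state holds up to $\rt_f\sim\ln n$. The density then jumps by a factor of about $\frac12\ln n$, and
the holes arrange themselves in an almost perfect tiling.

Nothing in the liquid formulas signals this transition. The entropy (\ref{Sliq}) at $\rt_f$ is still about
$\frac32\ln n$. The ring approximation to the structure factor, $[1+\rho(1+\lambda)]^{-1}$ with
$\lambda\ge-n/2$ an eigenvalue of $\sA_X$, stays positive and bounded up to close packing. This agrees with the
caution expressed in \cite{PZ} about crystals. The same second virial approximation does find the transition,
however, once the density is allowed to vary from site to site as in Eq.~(\ref{MF}).

We located the critical activity only up to a factor $1+o(1)$, and we did not determine the width of the
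transition. The value $d=3$ was used in Lemmas~\ref{lem:spec} and \ref{lem:var}, in the Appendix, and through
the existence of asymptotically perfect codes. It would be interesting to know whether the density jumps for
every fixed $d\ge3$. Lemma~\ref{lem:MF} holds, with the same proof, on any graph whose degrees are smaller than
$V$, and may be useful for this question.

\appendix
\section{The lower bound for the liquid}

We prove Eq.~(\ref{lowliq}). As in \cite{DJPR,JJP}, we condition on the configuration outside one neighborhood.
Let $0<z\le L^3/n$, let $q$ be the probability that a given site is a hole, and put $t=\rt(z)=zVq$.

Fix $v$. Let $F$ be the set of sites of $B(v)$ with no neighbor in $C\setminus B(v)$. Given $C\setminus B(v)$,
the code $C\cap B(v)$ follows the Gibbs measure on $F$. Since $\ZZ_F\le e^{z|F|}$, Jensen's inequality gives
\beq\label{jensen}
q=\E\,\frac{1}{\ZZ_F}\ge e^{-z\E|F|}\ .
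\eeq

Write $B'(u)=B(u)\setminus u$. A site $u\in F$ other than $v$ is a hole, or belongs to $C$, or satisfies
$\emptyset\ne C\cap B'(u)\subset B(v)$. Translation by $u+v$ exchanges $u$ and $v$, so the last event has the same
probability as
\[
\emptyset\ne C\cap B'(v)\subset B(u)\ .
\]
Identify $B'(v)$ with the edges of the complete graph on $n$ points. Two such edges are adjacent sites when they
share an endpoint, so $C\cap B'(v)$ is a matching. If the matching has one edge, the displayed condition holds
for $2n-3$ sites $u\in B'(v)$. If it has more, the condition holds for at most $4$. Hence
\beq\label{sizeF}
\E|F|\le1+Vq+t+2nq_1+4\ ,\qquad q_1=\Pr(|C\cap B(v)|=1)=\E\,\frac{z|F|}{\ZZ_F}\ .
\eeq

Each site of $F\setminus v$ has at most $2n-4$ neighbors in $B'(v)$. So $F$ contains at least
$(|F|-2n)_+^2/2$ nonadjacent pairs, and therefore $z|F|\le2nz+\sqrt{2\ZZ_F}$. It follows that
$q_1\le2nzq+\sqrt{2q}$. Using $n^2zq\le3t$, Eq.s~(\ref{jensen}) and (\ref{sizeF}) give
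\[
\ln\frac{zV}{t}\le t+5z+13zt+5\sqrt{zt}\ .
\]
If $t<W(zV)$, then $t\le2L$ and so $t+\ln t\ge\ln(zV)-O(\sqrt{zL})$. The function $t+\ln t$ has slope at least
one, and it equals $\ln(zV)$ at $t=W(zV)$. In all cases, therefore,
\[
\rt(z)\ge W(zV)-O(\sqrt{zL})\ .
\]
Integrating with respect to $dz/z$ from zero, we obtain $p(z)\ge\Pi(zV)-O(\sqrt{zL})$, which implies
Eq.~(\ref{lowliq}).

\end{document}
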